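\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{Algorithmic Opacity When Gaming Is Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Does secrecy protect a hiring algorithm if applicants can rewrite all of their correlational features for free? An applicant who knows her own talent holds one labeled example, herself, and can use it to guess what the algorithm rewards. We show that the answer turns on the share $\theta$ of high-talent applicants. If $\theta<1/2$, every secret algorithm keeps some predictive power in the firm's best equilibrium, and we find the best possible guarantee. If $\theta\ge1/2$, a binary feature hidden among decoys is worthless however many decoys there are, and opacity has the same equilibrium outcomes as transparency. When each low-talent applicant sees $q$ low-talent profiles, the sharp threshold is $1/(q+1)$. For well-hidden algorithms it is instead the root of $(1-\theta)^q=\theta$. Within that class, hiding one feature among many decoys is asymptotically the least secure choice.
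\end{abstract}

\section{Introduction}

Firms defend secret algorithms on the ground that people cannot game what they cannot see. \citet{Wang} examine this defense in a model of hiring. Their firm observes a causal feature, such as education, and a correlational feature that costs almost nothing to change. Under transparency, everyone games the correlational feature and it becomes useless. Under opacity, it is assumed that nobody games it, because it is one of many candidates and a guess is unlikely to be right.

That reasoning is sound if changing many candidates is expensive. But an applicant can try many guesses at once, and when the features are words in an application, rewriting them all may be as cheap as rewriting one. Her guesses need not be blind either. If she knows that her talent is low, she knows that the hidden feature is probably among those she lacks. She should acquire those and drop the ones she has.

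This raises four questions. First, does an opaque algorithm keep any predictive power when gaming is free? Second, does it matter how the feature is hidden? Third, what happens when low-talent applicants compare profiles? Finally, when does opacity still pay more than transparency?

We retain the hiring model of \citet{Wang} and make the agents' ignorance explicit. Everyone knows how profiles are distributed in the population. Only the firm knows how profiles are related to talent. Agents may submit any profile, and the firm best responds to what they submit.

Our first result is that \textbf{every secret survives free gaming if and only if high-talent agents are a minority}. The profile distributions of the two types must average to the known population distribution. The smaller group therefore departs further from it, and its members learn more about the secret from their own profiles. If outsiders cannot tell good profiles from bad ones, the algorithm keeps between $1-2\theta$ and $1-\theta$ of its predictive power.

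Our second result is that \textbf{hiding one feature among decoys is the worst case among well-hidden secrets}. These are the secrets whose predictive power is known and under which all profiles look equally promising to an outsider. We give sharp upper and lower bounds on their value for every distribution of scores and every cost of a bad hire.

Our third result is that \textbf{pooling has two different sharp thresholds}. When talent is rare, about $1/\theta$ low-talent profiles defeat the most fragile secret. About $(1/\theta)\ln(1/\theta)$ are needed for the most fragile well-hidden one. At $\theta=0.1$, the exact numbers are 10 and 22.

Our fourth result returns to the binary feature of \citet{Wang}. \textbf{If at least half of the agents have high talent, opacity and transparency have the same equilibrium outcomes.} Below one half, we give necessary and sufficient conditions for some opaque equilibrium to pay the firm strictly more.

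Section~\ref{Literature} reviews related work, Section~\ref{Model} sets up the game, Section~\ref{Analysis} states the results, and Section~\ref{Conclusion} discusses them. Proofs are in the Appendix.

\section{Literature}\label{Literature}

The closest paper is \citet{Wang}, whose August 2020 version we follow. We replace its assumption that agents leave hidden features alone by an equilibrium analysis. Doing so connects three literatures.

\textbf{Strategic Classification:} In the models of \citet{Hardt}, \citet{Frankel} and \citet{Qian}, reports are informative because manipulation is costly. In \citet{Zhang}, they are informative because some manipulations are infeasible. \citet{Ghalme} and \citet{Bechavod} let agents estimate a hidden rule from its past decisions, and \citet{Geary} report that pooling such observations erodes the benefit of concealment. In \citet{Cohen}, agents have a common prior over the rule and update it on the firm's disclosures. \citet{Ederer} study opacity in incentive contracts. Our agents face neither costs nor restrictions, and they learn about the rule from their own type and profile.

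\textbf{Screening Without Costly Signals:} A receiver with private information can cross-check cheap talk \citep{Watson,Kattwinkel}, verify one random dimension \citep{Carroll}, or test who is better informed \citep{Deb}. Our screening stage is a game of this kind. The idea that a duality argument makes an optimal acceptance rule credible without commitment is due to \citet{Glazer}.

\textbf{Authentication and Comparison of Experiments:} Whether an impostor can reproduce an honest party's data is the simulatability condition of \citet{Maurer}, a form of sufficiency in the sense of \citet{Blackwell}. The distance from it is a prior-weighted version of the deficiency of \citet{LeCam}. \citet{Tu} decide the condition for a given distribution by linear programming. Lemma~\ref{value} assembles these known ideas for our game. The new results are the bounds and thresholds that follow it. They hold for all distributions at once, and they use a constraint absent from general authentication: impostors and honest agents together make up a known population.

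\section{Model}\label{Model}

There is a unit mass of agents. A share $\theta\in(0,1)$ has type $H$ and the rest have type $L$. Write $r=(1-\theta)/\theta$. An agent's correlational features form a \emph{profile} $x$ in a finite set $X$. The population distribution $P$ of natural profiles has full support and is public.

The firm privately knows a \emph{key} $k$, drawn from a full-support prior on a finite set. Under key $k$, an agent with natural profile $x$ has type $H$ with probability $\eta_k(x)$, which we call her \emph{score}. We require $\sum_xP(x)\eta_k(x)=\theta$ for every $k$. The profile distributions of the two types are
\begin{equation}\label{mix}
P^H_k=\frac{\eta_k}{\theta}P,\qquad P^L_k=\frac{1-\eta_k}{1-\theta}P,\qquad\text{so that}\quad \theta P^H_k+(1-\theta)P^L_k=P.
\end{equation}
A \emph{secret} consists of $P$, the prior and the functions $\eta_k$. It represents what remains unknown to someone with unlimited unlabeled data. It is \emph{nontrivial} if $\eta_k$ is not the same for all keys.

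The opaque scenario has three stages.
\begin{enumerate}
\item Each agent learns her type and chooses education $e\in\{0,1\}$. Education costs $C_H$ or $C_L$, with $0<C_H<C_L$.
\item Each agent observes her natural profile. An $L$ agent also observes the natural profiles of $q-1$ other $L$ agents, so she holds $q$ independent draws $z=(x_1,\dots,x_q)$ from $P_k^L$. The main case is $q=1$. Each agent then submits, at no cost, any profile $y$ in a finite set containing $X$.
\item The firm sees $(k,e,y)$ and decides whether to hire at wage $R$.
\end{enumerate}
In an equilibrium, the firm best responds to the agents and the agents best respond to the firm, including at education levels they do not choose.

\subsection{The Firm's Utility}

As in \citet{Wang}, high talent adds $\alpha$ to output and education adds $\beta$. Let $p_H,p_L$ be the probabilities of choosing education. Let $u_H^e,u_L^e$ be the probabilities of being hired at level $e$, averaged over keys. The firm earns
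\[
\Pi=\sum_{e=0,1}\big(a_eu_H^e-b_eu_L^e\big),
\]
where
\begin{align*}
a_1&=\theta p_H(\alpha+\beta-R), & b_1&=(1-\theta)p_L(R-\beta),\\
a_0&=\theta(1-p_H)(\alpha-R), & b_0&=(1-\theta)(1-p_L)R.
\end{align*}
At a level with $a_e>0$, the last two stages form a \emph{screening game}. In it the firm maximizes $u_H-\kappa u_L$, where $\kappa=b_e/a_e$ is the relative weight on bad hires.

\subsection{The Agents' Utility}

An $H$ agent who chooses level $e$ receives $Ru_H^e-eC_H$, and an $L$ agent receives $Ru_L^e-eC_L$. In the screening game, each agent simply maximizes her chance of being hired, given her posterior about the key.

\subsection{Additional Parametric Assumptions}

The following assumption is needed only for the results that involve education. Its first two parts are implied by the assumptions of \citet{Wang}.

\begin{assumption}\label{as}
$0<\beta<R<\alpha$, $\ \theta\alpha<R<\theta\alpha+\beta$, and $C_H,C_L\ne R$.
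\end{assumption}

The weights on bad hires when nobody is educated and when everybody is educated then satisfy
\[
\kappa_0=\frac{rR}{\alpha-R}>1,\qquad \kappa_1=\frac{r(R-\beta)}{\alpha+\beta-R}<1.
\]

Some results concern a special class of secrets. A secret is \emph{well hidden with score law $\nu$} if
\begin{itemize}
\item[(a)] for every key $k$, the score $\eta_k(x)$ of a profile $x\sim P$ has law $\nu$; and
\item[(b)] for every profile $x$, the score $\eta_k(x)$ under a random key has law $\nu$.
\end{itemize}
By (a), the algorithm's predictive power is common knowledge. By (b), an outsider has no reason to prefer one profile to another. Given a list of $n$ scores with empirical law $\nu$, there are two natural examples.
\begin{itemize}
\item In the \emph{haystack}, a profile is a uniformly random arrangement $(x(1),\dots,x(n))$ of the list. The key is a uniformly random position, and $\eta_k(x)=x(k)$. One feature matters and the others are decoys.
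\item In the \emph{lookup table}, the roles are exchanged. A profile is a uniformly random position, the key is a uniformly random arrangement, and $\eta_k(x)=k(x)$.
\end{itemize}

In \citet{Wang}, the hidden feature equals 1 for a share $\lambda$ of $H$ agents and a share $1-\lambda$ of $L$ agents. We take $1/2<\lambda<1$. The feature's population frequency is
\[
m=\theta\lambda+(1-\theta)(1-\lambda).
\]
We formalize their many candidate features by the \emph{binary haystack}. Each agent has $n$ binary features, of which exactly $mn$ equal 1, where $mn$ is an integer. Her score is $\theta\lambda/m$ if feature $k$ equals 1, and $\theta(1-\lambda)/(1-m)$ otherwise.

\section{Analysis}\label{Analysis}

\subsection{Opaque Scenario}

A \emph{rule} $h$ hires profile $y\in X$ under key $k$ with probability $h_k(y)$. A strategy $\sigma$ for $L$ maps $z$ to a random profile in $X$. Let $L_k^\sigma$ be the law of that profile under key $k$. Define
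\begin{gather*}
T(h)=\E_k\sum_xP_k^H(x)h_k(x),\qquad F_q(h)=\max_\sigma\E_k\sum_yL_k^\sigma(y)h_k(y),\\
V_q(\kappa)=\max_h\,\{T(h)-\kappa F_q(h)\}.
\end{gather*}
Thus $T$ is the hiring rate of $H$ agents who do not game, and $F_q$ is that of $L$ agents who game optimally. We say that the secret \emph{can be imitated} if some $\sigma$ gives $L_k^\sigma=P_k^H$ for every $k$.

\begin{lemma}\label{value}
Let $\kappa\ge0$.
\begin{enumerate}
\item[(i)] Whatever the firm and the $H$ agents do, $u_H-\kappa u_L\le V_q(\kappa)$ if the $L$ agents best respond.
\item[(ii)] Every rule attaining $V_q(\kappa)$ is part of an equilibrium of the screening game in which $H$ agents submit their natural profiles.
\item[(iii)] $V_q(\kappa)=\min_\sigma\E_k\sum_y\big(P_k^H(y)-\kappa L_k^\sigma(y)\big)_+$.
\end{enumerate}
\end{lemma}

So $V_q$ is the firm's best equilibrium payoff, and commitment would add nothing to it in the screening game. As usual with free messages, there is also an uninformative equilibrium. Our positive results concern the best equilibrium, while our negative results cover all equilibria. The next lemma shows that the best equilibrium payoff is robust to small costs.

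\begin{lemma}\label{cost}
Let $\kappa>0$. Suppose that keeping one's profile is free and that each rewrite costs between $0$ and $\varepsilon R$. Then some equilibrium of the screening game gives the firm at least $V_q(\kappa)-\kappa\varepsilon$, and none gives more than $V_q(\kappa)+\kappa\varepsilon$.
\end{lemma}

\subsection{Transparent Scenario}

An agent who knows the key submits the best profile, whatever her type. As in \citet{Wang}, the correlational features drop out, and the firm chooses one hiring probability for each education level. The payoffs below are those of their Lemma 2. We check in the Appendix that no transparent equilibrium pays more.

\begin{lemma}\label{transparent}
Under Assumption~\ref{as}, the firm's best transparent equilibrium payoff is
\[
\Pi_T=\begin{cases}0&\text{if }C_H>R,\\ \theta(\alpha+\beta-R)&\text{if }C_H<R<C_L,\\ \theta(\alpha+\beta-R)(1-\kappa_1)&\text{if }C_L<R.\end{cases}
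\]
\end{lemma}

\subsection{The Effect of the Fraction of High-Talent Agents ($\theta$)}

We measure predictive power by the largest attainable gap $u_H-u_L$. Without gaming this is $\Delta=\E_k\TV(P_k^H,P_k^L)$, where $\TV$ is total variation distance. With free gaming it is
\[
J_q=V_q(1)=\min_\sigma\E_k\TV(P_k^H,L_k^\sigma).
\]
Hence $J_q=0$ exactly when the secret can be imitated. As a benchmark, let $J_0=\min_Q\E_k\TV(P_k^H,Q)$, with the minimum taken over distributions on $X$. This is the predictive power against $L$ agents who game without looking at any profile. It is positive exactly for nontrivial secrets.

By (\ref{mix}), a change of key moves $P_k^H$ exactly $r$ times as far as it moves $P_k^L$. Taking $q$ samples multiplies total variation distance by at most $q$, and rewriting cannot increase it. When $q<r$, the submissions of $L$ agents therefore cannot follow the key closely enough.

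\begin{theorem}\label{minority}
Let $q\ge1$.
\begin{enumerate}
\item[(i)] Every secret satisfies
\[
\Big(1-\frac{q\theta}{1-\theta}\Big)J_0\le J_q\le J_0.
\]
For each $\theta<1/(q+1)$, the constant on the left is the best possible.
\item[(ii)] Some nontrivial secret can be imitated if and only if $\theta>1/(q+1)$, or $q=1$ and $\theta=1/2$.
\end{enumerate}
\end{theorem}

The theorem places no condition on the number of keys or on the prior. Two possible keys are enough to protect some predictive power when $q=1$ and $\theta<1/2$.

\subsection{The Effect of How the Feature Is Hidden}

For well-hidden secrets we can bound the firm's payoff at every $\kappa$. Let $\eta,\eta_1,\dots,\eta_q$ be independent with law $\nu$, and put
\[
Z_H=\frac{\eta}{\theta},\qquad Z_q=\prod_{i=1}^q\frac{1-\eta_i}{1-\theta}.
\]
For a nonnegative random variable $Z$, let $G_Z(s)$ be the part of its mean contributed by its top $s$ fraction:
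\begin{equation}\label{G}
G_Z(s)=\max\{\E[Z\xi]:0\le\xi\le1,\ \E\xi=s\}=\min_{t\ge0}\{ts+\E(Z-t)_+\}.
\end{equation}
The maximum is over random variables $\xi$ and is attained by a nondecreasing function of $Z$. Write $G_H$ and $G_q$ for the curves of $Z_H$ and $Z_q$.

Suppose that the firm accepts the top $s$ fraction of scores. It then hires a share $G_H(s)$ of $H$ agents. It turns out to hire at most a share $G_q(s)$ of $L$ agents. For $q=1$, this is the share of $L$ agents whose natural scores lie in the \emph{bottom} $s$ fraction. At worst, then, free gaming reverses the ranks of the $L$ agents.

\begin{theorem}\label{range}
Every well-hidden secret with score law $\nu$ satisfies, for all $q\ge0$ and $\kappa\ge0$,
\begin{equation}\label{bounds}
\max_{0\le s\le1}\{G_H(s)-\kappa G_q(s)\}\ \le\ V_q(\kappa)\ \le\ \max_{0\le s\le1}\{G_H(s)-\kappa s\}.
\end{equation}
Suppose that $\nu$ has rational weights, and let $n\to\infty$ through lengths of lists with law $\nu$. The value of the haystack converges to the lower bound, and the value of the lookup table converges to the upper bound. For $q=1$, the haystack attains the lower bound at every such $n$.
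\end{theorem}

At $q=0$ we have $Z_0=1$ and the bounds coincide. This gives $J_0=\E(\eta/\theta-1)_+=(1-\theta)\Delta$. For well-hidden secrets, Theorem~\ref{minority} therefore reads
\[
\big(1-(q+1)\theta\big)\Delta\ \le\ J_q\ \le\ (1-\theta)\Delta .
\]

Two familiar algorithms attain the lower bound in (\ref{bounds}). In both, an $L$ agent does best by presenting the opposite of her natural profile.

\begin{prop}\label{examples}
Let $q=1$.
\begin{enumerate}
\item[(i)] If $\theta\ge1/2$, the binary haystack can be imitated. If $\theta<1/2$, its value is
\[
V_1(\kappa)=\max\{0,\ \lambda-\kappa\mu,\ 1-\kappa\},\qquad \mu=\frac{\lambda m}{1-m}\in(1-\lambda,\lambda).
\]
\item[(ii)] Consider a logistic model with secret signs. Profiles and keys are uniform on $\{-1,1\}^d$, and $\eta_k(x)=\Lambda(\sum_jw_jk_jx_j-t_0)$, where $\Lambda(t)=1/(1+e^{-t})$ and $t_0>0$. Then $V_1$ equals the lower bound in (\ref{bounds}). In a best equilibrium, $H$ agents submit $x$ and $L$ agents submit $-x$.
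\end{enumerate}
\end{prop}

The middle term in (i) comes from hiring exactly those profiles in $X$ whose hidden feature equals 1. An $L$ agent responds by moving all her ones to positions where she had zeros. Her chance rises from $1-\lambda$ to $\mu$, whatever $n$ is. For $\lambda=0.8$, predictive power falls from $0.6$ to about $0.52$ when $\theta=0.1$, to about $0.17$ when $\theta=0.4$, and to zero when $\theta=0.5$.

Each swap of a one and a zero raises her chance by $\theta(2\lambda-1)/(nm(1-m))$. If changing a feature costs $\varepsilon_0$, she is willing to leave her profile alone exactly when $2n\varepsilon_0\ge R\theta(2\lambda-1)/(m(1-m))$. The assumption of \citet{Wang} thus describes large $n\varepsilon_0$, and our analysis describes small $n\varepsilon_0$.

The collapse at $\theta\ge1/2$ does not depend on fixing the number of ones. Suppose that the decoys are independent, each with frequency $m$. An $L$ agent can independently flip each zero with probability $m/\theta$ and each one with probability $(1-m)/\theta$. This preserves the law of the decoys and raises the frequency of the hidden feature from $1-\lambda$ to $\lambda$.

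\subsection{The Effect of Pooling ($q$)}

The secret that makes Theorem~\ref{minority} tight is far from well hidden. It matters for only two rare profiles, and either of them reveals the key. A well-hidden secret withstands larger pools. The proof uses one simple rule, which hires each applicant with probability equal to the score of her submitted profile.

\begin{theorem}\label{pool}
Let $q\ge1$, and let $\theta_q\in(0,1)$ solve $(1-\theta_q)^q=\theta_q$.
\begin{enumerate}
\item[(i)] For a nontrivial well-hidden secret, put $\chi=\mathrm{Var}(\eta)/(1-\theta)^2$. Then
\[
J_q\ \ge\ (1-\theta)\sqrt{\chi}\,\Big(r\sqrt\chi-\sqrt{(1+\chi)^q-1}\Big).
\]
If $\theta<\theta_q$, this bound is positive, so no such secret can be imitated.
\item[(ii)] If $\theta>\theta_q$, some nontrivial well-hidden secret can be imitated.
\end{enumerate}
\end{theorem}

Here $\theta_1=1/2$, $\theta_2=(3-\sqrt5)/2\approx0.382$, and $\theta_q\sim(\ln q)/q$. The thresholds of Theorems~\ref{minority} and~\ref{pool} agree for isolated agents and differ by a logarithmic factor for large pools. Weak features are harder still to imitate: for any $q<r^2$, the bound in (i) is positive once $\chi$ is small enough.

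\subsection{The Firm's Decision on Algorithmic Transparency}

We now restore the education choice. If the secret can be imitated, it gives $H$ agents no advantage at either education level, so publishing it changes nothing. Otherwise the firm can use it to screen, and also to deter some $L$ agents from acquiring education.

\begin{theorem}\label{decision}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item[(i)] If the secret can be imitated, the opaque and transparent scenarios have the same set of equilibrium education rates and payoffs.
\item[(ii)] For every secret, some opaque equilibrium pays the firm at least
\[
\begin{cases}\theta(\alpha-R)V_q(\kappa_0)&\text{if }C_H>R,\\ \theta(\alpha+\beta-R)&\text{if }C_H<R<C_L,\\ \theta(\alpha+\beta-R)V_q(\kappa_1)&\text{if }C_L<R.\end{cases}
\]
\item[(iii)] For the binary haystack with $q=1$, some opaque equilibrium pays strictly more than $\Pi_T$ if and only if $\theta<1/2$ and either
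\[
C_H>R\ \text{ and }\ \kappa_0<\frac{\lambda}{\mu},\qquad\text{or}\qquad C_L<R\ \text{ and }\ \kappa_1>\frac{1-\lambda}{1-\mu}.
\]
\end{enumerate}
\end{theorem}

With $1-\lambda$ in place of $\mu$, the inequalities on $\kappa_0$ and $\kappa_1$ are the lower bound on $\alpha$ and the upper bound on $\beta$ that \citet{Wang} assume. Free gaming tightens both. At $\theta=1/2$ we have $\mu=\lambda$, and neither can hold.

\subsection{Agents' Welfare}

Consider the first case of Theorem~\ref{decision}(iii). In the firm's best equilibrium, an $H$ agent receives $\lambda R$, just as she would without gaming. An $L$ agent receives $\mu R$ instead of $(1-\lambda)R$. Under transparency, and in the uninformative opaque equilibrium, nobody is hired. The firm and both types therefore strictly prefer the informative equilibrium to either.

When $C_L<R$, their interests can conflict. The best transparent equilibrium hires everyone, and both types weakly prefer it to the opaque equilibrium constructed for Theorem~\ref{decision}(ii).

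\section{Conclusion}\label{Conclusion}

\subsection{Summary of Results}

When gaming is free, an opaque algorithm tests what an applicant's own profile has taught her about the secret. The smaller group learns more. This gives the threshold $1/2$ for isolated agents. Under pooling, it gives the threshold $1/(q+1)$ for arbitrary secrets and $\theta_q$ for well-hidden ones. The haystack and the lookup table are the two extremes among well-hidden secrets.

\subsection{Implications for Managers}

Secrecy is most dependable in selective hiring, where few applicants are worth an offer. Adding decoys can raise the cost of rewriting a profile. Against isolated applicants who rewrite for free, however, a larger haystack gives no extra protection.

\subsection{Implications for Public Policy}

A firm may argue that disclosure would destroy a cheaply manipulated predictor. In our model, the strength of this argument depends on the share of qualified applicants. When they are rare, a well-hidden predictor retains nearly all its power under opacity. When they are a majority, there may be nothing left for disclosure to destroy.

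\subsection{Future Research Directions}

Our guarantees depend on what $L$ agents can observe. An agent who saw the natural profile of a known $H$ agent could simply copy it. It would be useful to know how much protection returns if the firm can detect copies. We also assume that agents know only a binary type and do not see past hiring decisions. Finer self-knowledge or feedback over time would require different bounds.

\newpage
\appendix
\numberwithin{equation}{section}
\section{Mathematical Appendix}

\subsection{Proof of Lemma \ref{value}}

\textbf{Part (i).} Let the firm use $h$, now defined on all submissions, and let $H$ agents submit $y$ with probability $\tau(y|x)$. Define $h'_k(x)=\sum_y\tau(y|x)h_k(y)$ on $X$. Then $T(h')=u_H$. An $L$ agent can apply any $\sigma$ and then $\tau$, so her best response gives $u_L\ge F_q(h')$. Hence $u_H-\kappa u_L\le V_q(\kappa)$.

\textbf{Part (iii).} The function $\E_k\sum_y(P_k^H(y)-\kappa L_k^\sigma(y))h_k(y)$ is affine in each of $h$ and $\sigma$, and both range over compact convex sets. Apply the minimax theorem and maximize over $h$ pointwise.

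\textbf{Part (ii).} Let $h$ attain $V_q(\kappa)$, and let the firm reject submissions outside $X$. Suppose that $\kappa>0$, and let $\sigma$ be any minimizer in (iii). Then $(h,\sigma)$ is a saddle point. So when $H$ agents do not game, the firm and the $L$ agents best respond. By (i), any strategy of the $H$ agents satisfies
\[
u_H-\kappa F_q(h)\le V_q(\kappa)=T(h)-\kappa F_q(h).
\]
Thus they cannot gain by gaming. If $\kappa=0$, then $T(h)=1$. The firm and the $H$ agents already obtain their maximal payoffs, and $L$ agents may use any best response.

\subsection{Proof of Lemma \ref{cost}}

We use the following theorem of \citet{Stengel}. In a finite game, suppose that a team of players shares one payoff function and a single adversary receives its negative. Then any profile of independent mixed team strategies that maximizes the team's worst-case payoff is part of a Nash equilibrium.

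Let $\gamma_H,\gamma_L\in[0,\varepsilon]$ be the expected gaming costs divided by $R$. Treat the firm and type $H$ as a team, with type $L$ as the adversary and with payoff
\[
\Phi=(u_H-\gamma_H)-\kappa(u_L-\gamma_L).
\]
Each player has the same best responses in this game as in the screening game with costs. The team guarantees $\Phi\ge V_q(\kappa)$ if the firm uses an optimal rule and $H$ does not game. So some equilibrium has $\Phi\ge V_q(\kappa)$. In it,
\[
u_H-\kappa u_L=\Phi+\gamma_H-\kappa\gamma_L\ge V_q(\kappa)-\kappa\varepsilon.
\]
In any equilibrium, $u_L$ is within $\varepsilon$ of the highest hiring rate that $L$ can reach. Lemma~\ref{value}(i) then gives the upper bound.

\subsection{Proof of Lemma \ref{transparent}}

Hiring exactly the educated agents is an equilibrium in all three cases, and it gives the stated payoffs. If $C_H>R$, nobody is educated, and hiring is unprofitable because $\kappa_0>1$. If $C_H<R<C_L$, the stated payoff is the largest feasible one.

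Let $C_L<R$. If $p_L>0$, then $H$ strictly prefers education, so $p_H\ge p_L$ in every equilibrium. If $p_L=1$, the payoff is $\Pi_T$. If $p_L<1$, then $a_0<b_0$ and the uneducated are rejected. Since $L$ is willing to stay uneducated, the educated are hired with probability at most $C_L/R<1$. This is optimal for the firm only if $a_1\le b_1$, so the payoff is zero.

\subsection{Proof of Theorem \ref{minority}}

\textbf{The bounds.} An $L$ agent can ignore $z$, so $J_q\le J_0$.

Let $Q$ attain $J_0$. We may assume that $Q\le P/\theta$. To see this, remove all mass in excess of $P/\theta$ and place it on other profiles without exceeding that bound. There is room because $P/\theta$ has total mass above one. Since $P_k^H\le P/\theta$, the removal lowers each $\ell_1$ distance $\|P_k^H-Q\|_1$ by the mass moved. The addition raises it by no more than that.

It follows that $Q'=(P-\theta Q)/(1-\theta)$ is a probability distribution. By (\ref{mix}),
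\[
P_k^L-Q'=-\tfrac1r\,(P_k^H-Q).
\]
So $d_k=\TV(P_k^L,Q')$ satisfies $\E_kd_k=J_0/r$.

Fix $\sigma$, and let $Q^\sigma$ be the law of its output on $q$ independent draws from $Q'$. This law does not depend on $k$. Coupling each draw optimally gives $\TV(L_k^\sigma,Q^\sigma)\le1-(1-d_k)^q$. Therefore
\[
J_0\le\E_k\TV(P_k^H,Q^\sigma)\le\E_k\TV(P_k^H,L_k^\sigma)+\E_k\big[1-(1-d_k)^q\big].
\]
Minimizing over $\sigma$ and using $1-(1-d)^q\le qd$ gives $J_q\ge(1-q/r)J_0$. If $q\ge2$ and $J_0>0$, the inequality is strict because some $d_k$ is positive. This proves the bounds in (i) and necessity in (ii).

\textbf{Sharpness.} Let $X=\{0,1,2\}$, let $k$ be uniform on $\{1,2\}$, and take $0<\delta<\min\{1,1/r\}$. Let $P_k^L$ put mass $\delta$ on $k$, and let $P_k^H$ put mass $r\delta$ on $3-k$. Both put the rest on $0$. Under either key, the population puts mass $(1-\theta)\delta$ on each of $1$ and $2$, so this is a secret. It has $J_0=\frac12\TV(P_1^H,P_2^H)=r\delta/2$.

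An $L$ agent learns the key with probability $\delta_q=1-(1-\delta)^q$. Suppose first that $\delta_q\ge r\delta$. On learning the key, she submits $3-k$ with probability $r\delta/\delta_q$. In all other events she submits $0$. This imitates the secret. The condition $\delta_q\ge r\delta$ holds for small $\delta$ if $q>r$, and also if $q=r=1$. This completes (ii).

Now suppose that $q<r$, so that $\delta_q<r\delta$. She submits $3-k$ whenever she learns the key. On a further event of probability $r\delta-\delta_q$, she submits $1$ or $2$ uniformly. Otherwise she submits $0$. Then $\TV(P_k^H,L_k^\sigma)=(r\delta-\delta_q)/2$. Hence $J_q/J_0\le1-\delta_q/(r\delta)$, which tends to $1-q/r$ as $\delta\to0$.

\subsection{Proof of Theorem \ref{range}}

\textbf{A change of measure.} Fix $\sigma$. Let $\E^0$ denote expectation when $k$ follows the prior, $x_1,\dots,x_q$ are independent draws from $P$ that are independent of $k$, and $y\sim\sigma(\cdot|z)$. The hiring rate of $L$ agents under a rule $h$ is
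\begin{equation}\label{change}
u_L=\E^0[W_k\,h_k(y)],\qquad W_k=\prod_{i=1}^q\frac{1-\eta_k(x_i)}{1-\theta}.
\end{equation}
Under $\E^0$, the submission $y$ is independent of $k$. By condition (a), $W_k$ has the law of $Z_q$.

\textbf{The bounds.} Fix $s$. Choose a nondecreasing function $\phi$ with values in $[0,1]$ such that $\E\phi(\eta)=s$ and $\E[Z_H\phi(\eta)]=G_H(s)$. Put $h_k(y)=\phi(\eta_k(y))$, so that $T(h)=G_H(s)$. By condition (b) and independence, $\E^0h_k(y)=s$ for every $\sigma$. Equations (\ref{change}) and (\ref{G}) then give $F_q(h)\le G_q(s)$. This proves the lower bound.

For the upper bound, let $L$ agents submit a fresh draw from $P$. Lemma~\ref{value}(iii) gives $V_q(\kappa)\le\E(Z_H-\kappa)_+=\max_s\{G_H(s)-\kappa s\}$.

\textbf{The haystack.} Permuting positions, in the key and the profile together, leaves $T$ and $F_q$ unchanged. Since $T$ is linear and $F_q$ is convex, the average of an optimal rule over all permutations is also optimal. This average has the form $h_k(y)=\phi(y(k))$ for some function $\phi$, not necessarily monotone.

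Let $\phi_1\ge\dots\ge\phi_n$ be the values of $\phi$ on the list. Put $\phi_{n+1}=0$ and $\omega_j=\phi_j-\phi_{j+1}$, so that $\omega_j\ge0$ and $\sum_j\omega_j\le1$. By the rearrangement inequality,
\[
T(h)\le\sum_j\omega_jG_H(j/n).
\]
Let $\widehat G$ be the curve (\ref{G}) of the empirical law of $W_1,\dots,W_n$, which is a function of $z$. An $L$ agent may arrange the list in any order. So, again by rearrangement,
\[
F_q(h)=\E^0\max_y\frac1n\sum_kW_k\phi(y(k))=\sum_j\omega_j\,\E^0\widehat G(j/n).
\]
The lower bound in (\ref{bounds}) is nonnegative, as $s=0$ shows. Therefore
\[
V_q(\kappa)\le\max_s\{G_H(s)-\kappa G_q(s)\}+\kappa\,\E^0\sup_s|\widehat G(s)-G_q(s)|.
\]

If $q=1$, every profile is an arrangement of the same list, so $\widehat G=G_1$ and the last term vanishes. For general $q$, consider the fraction of positions $k$ at which $(x_1(k),\dots,x_q(k))$ equals a given pattern. Its mean is the probability of that pattern under $\nu^{\otimes q}$. Its variance is $O(1/n)$, because two draws without replacement are within $O(1/n)$ of independent draws in total variation. There are finitely many patterns and the $W_k$ are bounded. The second formula in (\ref{G}) now shows that the last term is $O(n^{-1/2})$.

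\textbf{The lookup table.} Use the nondecreasing $\phi$ chosen above for a given $s$. We have $F_q(h)=\E^0\max_y\E_k[W_k\phi(k(y))]$. Except with probability $O(1/n)$, the profiles $x_1,\dots,x_q$ are distinct. The values of $k$ at any $q+1$ distinct positions are within $O(1/n)$ of independent draws from $\nu$.

If $y$ is not among the $x_i$, the inner expectation is therefore $s+O(1/n)$. If it is among them, the inner expectation is $\E[\phi(\eta)(1-\eta)]/(1-\theta)+O(1/n)$. This is at most $s+O(1/n)$ because $\phi(\eta)$ and $1-\eta$ have nonpositive covariance. Hence $V_q(\kappa)\ge G_H(s)-\kappa s-O(1/n)$. Choose $s$ to maximize the right side.

\subsection{Proof of Proposition \ref{examples}}

\textbf{Part (i).} The two curves are
\[
G_H(s)=\min\Big\{\frac{\lambda s}{m},\,1-\frac{(1-\lambda)(1-s)}{1-m}\Big\},\quad
G_1(s)=\min\Big\{\frac{\lambda s}{1-m},\,1-\frac{(1-\lambda)(1-s)}{m}\Big\}.
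\]
On each of $[0,m]$ and $[m,1]$, the function $G_H$ is affine, so $G_H-\kappa G_1$ is convex. Its maximum is thus attained at $0$, $m$ or $1$. By Theorem~\ref{range},
\[
V_1(\kappa)=\max\{0,\ \lambda-\kappa G_1(m),\ 1-\kappa\}.
\]
Note that $m-\frac12=(2\lambda-1)(\theta-\frac12)$. If $\theta\ge1/2$, then $G_1(m)\ge G_1(1-m)=\lambda$, so $J_1=0$. If $\theta<1/2$, then $G_1(m)=\mu$. The inequalities $1-\lambda<\mu<\lambda$ follow from $1-\lambda<m<1/2$.

\textbf{Part (ii).} The secret is well hidden, since $(k_jx_j)_j$ is uniform when either $k$ or $x$ is fixed. Let $L$ agents submit $y=-x$, and write $t=\sum_jw_jk_jy_j$. Relative to $P$, the submissions of the two types have densities $\Lambda(t-t_0)/\theta$ and $\Lambda(t+t_0)/(1-\theta)$. These have the laws of $Z_H$ and $Z_1$, and both increase with $t$. So does their ratio, since
\[
\frac{\Lambda(t-t_0)}{\Lambda(t+t_0)}=\frac{e^t+e^{-t_0}}{e^t+e^{t_0}}.
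\]
The set where the first density exceeds $\kappa$ times the second is therefore an upper tail of $t$. If its $P$-mass is $s$, the expression in Lemma~\ref{value}(iii) equals $G_H(s)-\kappa G_1(s)$ at this strategy. Hence $V_1(\kappa)$ equals the lower bound, and the strategy is a minimizer. For $\kappa>0$, the proof of Lemma~\ref{value}(ii) makes it part of a best equilibrium. For $\kappa=0$, let the firm hire everyone.

\subsection{Proof of Theorem \ref{pool}}

\textbf{Part (i).} Use the rule $h_k(y)=\eta_k(y)$. Then
\[
T(h)-\theta=\mathrm{Var}(\eta)/\theta=(1-\theta)r\chi.
\]
Under $\E^0$, condition (b) shows that $\eta_k(y)$ has law $\nu$ for every $\sigma$. The variable $W_k$ has mean 1 and variance $(1+\chi)^q-1$. By (\ref{change}) and the Cauchy--Schwarz inequality,
\[
u_L-\theta=\E^0\big[(W_k-1)(\eta_k(y)-\theta)\big]\le(1-\theta)\sqrt\chi\,\sqrt{(1+\chi)^q-1}.
\]
Subtracting gives the stated bound.

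Since the secret is nontrivial and $\eta\in[0,1]$, we have $0<\mathrm{Var}(\eta)\le\theta(1-\theta)$. Thus $0<\chi\le1/r$. The function $\psi(\chi)=(1+\chi)^q-1-r^2\chi$ is convex, with
\[
\psi(0)=0,\qquad\psi(1/r)=(1-\theta)^{-q}-\theta^{-1}.
\]
If $\theta<\theta_q$, the second value is negative. Then $\psi<0$ on $(0,1/r]$, and the bound is positive.

\textbf{Part (ii).} Since $(1-\theta)^q<\theta$, there is a rational $\ell\in(0,\theta)$ with $(1-\ell)^q<\theta$. Take the haystack whose list has $\ell n$ scores equal to 1 and the rest equal to $(\theta-\ell)/(1-\ell)$. Identify a profile with its set of $\ell n$ positions of score 1. An $H$ profile contains $k$ with probability $\ell/\theta<1$. An $L$ profile is uniform among the sets that omit $k$.

Let $S$ be the set of positions omitted by all $q$ profiles that an $L$ agent sees. Then $k\in S$. Each other position lies in $S$ with probability $(1-\ell)^q+O(1/n)$, and these events have pairwise covariances $O(1/n)$. So $|S|/n\to(1-\ell)^q$ in probability.

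Let the agent submit a uniformly random set of size $\ell n$ that is contained in $S$ if $|S|\ge\ell n$, and that contains $S$ otherwise. Her submission contains $k$ with probability
\[
\E\min\{1,\ell n/|S|\}\ \longrightarrow\ \min\{1,\ell/(1-\ell)^q\}>\ell/\theta.
\]
Her natural profile never contains $k$. For large $n$, a mixture of the two submissions therefore contains $k$ with probability exactly $\ell/\theta$. By symmetry, this holds under every key.

Given $k$, both $L_k^\sigma$ and $P_k^H$ are invariant under permutations that fix $k$. Such a law on sets of size $\ell n$ is determined by the probability of containing $k$. Hence $L_k^\sigma=P_k^H$.

\subsection{Proof of Theorem \ref{decision}}

Write $v=\alpha+\beta-R$, $c=C_L/R$, and $\Pi^e=a_eu_H^e-b_eu_L^e$. At each level the firm could hire everyone or no one. So every equilibrium satisfies
\begin{equation}\label{br}
\Pi^e\ge\max\{0,a_e-b_e\}.
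\end{equation}

\textbf{Part (i).} Take an opaque equilibrium. An $L$ agent can imitate the secret and then follow the strategy of $H$, so $u_L^e\ge u_H^e$ at both levels. With (\ref{br}), this gives
\[
\max\{0,a_e-b_e\}\le\Pi^e\le(a_e-b_e)u_H^e\le\max\{0,a_e-b_e\}.
\]
All of these are equalities. Thus the constant hiring probability $u_H^e$ is optimal for a transparent firm, and $u_L^e=u_H^e$ whenever $b_e>0$. Switching to these constants leaves the options of $H$ unchanged. It leaves the payoff of $L$ unchanged at levels she uses and weakly lowers it at any other level. We obtain a transparent equilibrium with the same education rates and payoffs.

Conversely, a transparent equilibrium becomes an opaque one if all agents submit the same fixed profile and the firm ignores profiles.

\textbf{Part (ii).} If $C_H>R$, nobody is educated, and Lemma~\ref{value}(ii) applies with $\kappa=\kappa_0$. If $C_H<R<C_L$, let the firm hire exactly the educated.

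Suppose that $C_L<R$. The function $\rho(f)=\max\{T(h):F_q(h)\le f\}$ is concave and nondecreasing on $[0,1]$. Constant rules show that $\rho(f)\ge f$. Also $V_q(\kappa)=\max_f\{\rho(f)-\kappa f\}$. Let $f^*$ be a maximizer at $\kappa_1$, and define a pair $(f,\kappa)$ as follows.
\begin{itemize}
\item If $f^*\ge c$, take $f=f^*$ and $\kappa=\kappa_1$.
\item If $f^*<c$, take $f=c$ and let $\kappa$ be a supergradient of $\rho$ at $c$. Monotonicity and concavity give $0\le\kappa\le\kappa_1$.
\end{itemize}
Let $h$ attain $\rho(f)$. Then $T(h)-\kappa F_q(h)\ge\rho(f)-\kappa f=V_q(\kappa)$. So $h$ is optimal at $\kappa$, and $F_q(h)=f$ if $\kappa>0$.

Set $p_H=1$ and $p_L=\kappa/\kappa_1$, which makes $b_1/a_1=\kappa$. Among the educated, play the equilibrium of Lemma~\ref{value}(ii) with rule $h$. Reject the uneducated, which is optimal because $a_0=0$. Type $H$ prefers education, since $T(h)\ge f\ge c>C_H/R$. In the first case, $L$ weakly prefers education and $p_L=1$. In the second, she is indifferent if $\kappa>0$, and she weakly prefers no education if $\kappa=0$. This is therefore an equilibrium. Its payoff is $\theta vV_q(\kappa)\ge\theta vV_q(\kappa_1)$.

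\textbf{Part (iii).} If $\theta\ge1/2$, Proposition~\ref{examples}, part (i) and Lemma~\ref{transparent} rule out a gain. Let $\theta<1/2$. If $C_H<R<C_L$, then $\Pi_T$ is the largest feasible payoff. If $C_H>R$, Lemma~\ref{value} shows that the best opaque payoff is $\theta(\alpha-R)(\lambda-\kappa_0\mu)_+$. This is positive exactly when $\kappa_0<\lambda/\mu$. If $C_L<R$ and $\kappa_1>(1-\lambda)/(1-\mu)$, then $V_1(\kappa_1)>1-\kappa_1$, and part (ii) gives a strict gain.

It remains to show that every equilibrium has $\Pi\le\theta v(1-\kappa_1)$ when $C_L<R$ and $\kappa_1\le(1-\lambda)/(1-\mu)$. In this case $V_1(\kappa_1)=1-\kappa_1$. Since $\mu\in(1-\lambda,\lambda)$, we have $\mu(1-\mu)>\lambda(1-\lambda)$. Hence $\kappa_1<\mu/\lambda$, and $V_1(1/\kappa_1)=0$. Lemma~\ref{value}(i) now gives, at both levels,
\begin{equation}\label{two}
1-u_H^e\ge\kappa_1(1-u_L^e),\qquad u_L^e\ge\kappa_1u_H^e.
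\end{equation}

\emph{Case 1: $u_L^1<1$.} We also have $u_L^0<1$. Otherwise $p_L=0$, and $\Pi^0\le\theta(\alpha-R)(1-\kappa_0)<0$ would contradict (\ref{br}). At each level, (\ref{br}) and (\ref{two}) give
\[
b_e(1-u_L^e)\ge a_e(1-u_H^e)\ge a_e\kappa_1(1-u_L^e).
\]
So $b_e\ge\kappa_1a_e$, and $\Pi^e\le a_e(u_H^e-\kappa_1u_L^e)\le a_e(1-\kappa_1)$. The claim follows from $a_0+a_1\le\theta v$.

\emph{Case 2: $u_L^1=1$.} Then $\Pi^1\le a_1-b_1=\theta v(p_H-\kappa_1p_L)$. We first show that $\Pi^0\le a_0-\kappa_1b_0$. This is clear if $p_L=1$, since then $b_0=0$. If $p_L<1$, the education choice of $L$ requires $u_L^0\ge1-c>0$. Then (\ref{br}) forces $u_H^0>0$, and (\ref{two}) gives
\[
0\le\Pi^0\le u_H^0(a_0-\kappa_1b_0).
\]
So $a_0-\kappa_1b_0$ is nonnegative and at least $\Pi^0$. In either event,
\[
0\le\Pi^0\le\theta(\alpha-R)\big[1-p_H-\kappa_1\kappa_0(1-p_L)\big]\le\theta v\big[1-p_H-\kappa_1(1-p_L)\big],
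\]
where the last step uses $\kappa_0>1$ and $\alpha-R<v$. Adding the bound on $\Pi^1$ gives $\Pi\le\theta v(1-\kappa_1)=\Pi_T$.

\end{document}
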